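# Loss of All Algebraic Recovery Rates for a Navier–Stokes Problem at Fixed Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the stationary Oseen equations, samples of a smooth force determine the velocity at an algebraic rate, and consistent residual losses control the error. We show that both properties can fail for the stationary Navier–Stokes equations at a fixed Reynolds number, even for arbitrarily small forces. The example is axially periodic flow between two rotating cylinders with suitably chosen radii, period and speeds. Consider any ball about zero in $B^s_{pq}$, with $p\ge 6/5$, $q\ge1$ and $s>3/p$. On this ball, no algorithm using $m$ point values of the force has worst-case $H^1$ error $O(m^{-a})$ for any $a>0$. The same holds for randomized sampling and for deterministic algorithms using arbitrary linear measurements. It remains true if only forces with a unique, nonsingular solution are admitted. The proof constructs arbitrarily small smooth forces whose only solution is degenerate of any prescribed odd order $N\ge3$. Near such a force, the optimal deterministic sampling rate is exactly $m^{-s/(3N)}$.

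**Keywords.** Optimal recovery; Navier–Stokes equations; consistent physics-informed neural networks; Taylor–Couette flow; symmetry breaking.

**MSC codes.** 41A25, 35Q30, 35B32, 65N15, 65Y20, 76D05

## 1. Introduction

The Oseen system is studied largely as a step towards the Navier–Stokes equations. We consider the latter in the Taylor–Couette geometry. For $R>1$ and $k>0$, let
$$\Omega=\{(r,\theta,z):\ |r-R|<\tfrac12,\ z\in\mathbb R/(2\pi/k)\mathbb Z\}$$
in cylindrical coordinates. Given angular speeds $g=(g_-,g_+)\in\mathbb R^2$ and a force $f$, the velocity $u$ and the periodic pressure $p$ satisfy
$$-\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g_\pm r e_\theta\ \text{ on } r=R\pm\tfrac12. \tag{1.1}$$
We ask how accurately finitely many observations of $f$ determine $u$.

For linear problems the answer is known. Bonito, DeVore, Petrova and Siegel [1] found the optimal recovery rates for the Poisson equation and used them to design consistent physics-informed neural networks (CPINNs). Mishra and Khan [11] carried this program over to the Oseen equations and added divergence-free and pressure-robust losses. On a three-dimensional cube, $m$ samples of a force from a ball of $B^s_{pq}$, with $p\ge6/5$ and $s>3/p$, contribute an $H^1$ error of order $m^{-s/3}$. Recovery of Stokes flows with incomplete boundary data is treated in [2]. All these results rest on the equivalence of error and residual.

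For the nonlinear problem, classical error estimates cover nonsingular branches, limit points and simple bifurcation points [3]. Generic forces have finitely many solutions, all nonsingular [6]. Neither result gives a rate that is uniform over a ball of forces. One might still expect that, at a fixed Reynolds number, bifurcations lower the exponent $s/3$ only by a bounded factor. We show that this is false.

Several earlier ideas enter the proof. The onset of Taylor vortices was analyzed by Velte and Iudovich; see [10]. Our choice of speeds uses the classical analogy with Bénard convection, under which the energy and linear stability limits meet in a narrow gap [4, 9]. Inequality (A.1) is a quantitative form of a theorem of Busse [5]. Singularity theory shows that a rotationally symmetric pitchfork has infinite codimension once the symmetry may be broken [7, 8]. Prescribing a reduced equation through the data of a PDE goes back to Poláčik [14]; see Vakulenko [16] for the Boussinesq system. In our setting, jets of every order must be reached by small forces, and the entire solution set must be controlled.

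### 1.1. Novel contribution

We find $R$, $k$ and speeds $g_*$ for which the following statements hold. The Besov parameters satisfy $p\ge6/5$, $q\ge1$ and $s>3/p$.

- For every odd $N\ge3$, there are arbitrarily small smooth forces for which (1.1) has exactly one solution, and its scalar bifurcation equation vanishes to order $N$ (Theorem 5.1).
- On a small Besov ball about such a force, the optimal error from $m$ deterministic point values is of exact order $m^{-s/(3N)}$ (Theorem 6.2).
- On every Besov ball about zero, the optimal error $R_m$ satisfies $m^aR_m\to\infty$ for all $a>0$. This extends to randomized sampling and to deterministic linear measurements. For a given ball it holds on an open set of speeds containing $g_*$ (Theorem 6.3).
- Residual losses, including the pressure-robust one, do not control the error with any Hölder exponent that is independent of the force (Corollary 6.4).

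The lower bounds concern information alone, so they do not depend on an architecture or an optimizer.

### 1.2. Outline of the paper

Section 2 fixes the notation and the recovery problem. Section 3 reduces (1.1) to one complex equation, and Section 4 shows how the force controls its Taylor coefficients. Section 5 constructs the degenerate flows. Section 6 derives the recovery rates. The two longer proofs are in the appendices.

## 2. Function spaces and recovery framework

### 2.1. Function spaces

Let $V=\{w\in H^1_0(\Omega)^3:\nabla\cdot w=0\}$, with norm $\|\nabla w\|$, where $\|\cdot\|$ is the $L^2$ norm. Pairings are extended bilinearly to complex fields. The derivative $\partial_\theta$ acts on cylindrical components. With $e(v)=\frac12(\nabla v+\nabla v^T)$, put
$$b(U,w;v)=-2\int_\Omega U\cdot e(v)w,\qquad \langle L_Uw,v\rangle=(\nabla w,\nabla v)+b(U,w;v).$$
The operator $L_U:V\to V'$ is bounded for $U\in L^4$.

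Write $\mathcal N(u)=-\Delta u+(u\cdot\nabla)u\in V'$. For divergence-free $U\in H^1$ and $w\in V$,
$$\mathcal N(U+w)=\mathcal N(U)+L_Uw+\tfrac12b(w,w;\cdot),\qquad b(U,w;w)=-\tfrac12b(w,w;U). \tag{2.1}$$
In particular $b(w,w;w)=0$, and $b(U,w;w)=0$ if $U$ is a rigid rotation. A solution $u$ is *nonsingular* if $L_u$ is invertible.

A *profile* is a real field $U_\theta(r)e_\theta+U_z(r)e_z$ in $L^4$. A complex field has *mode* $j$ if its cylindrical components are functions of $r$ times $e^{ijkz}$.

The Couette flow $U_g$ is the profile $(c_1r+c_2/r)e_\theta$ with wall speeds $g$. It solves (1.1) with $f=0$. If $Y\in V$ is smooth, then $U=U_g+Y$ solves (1.1) with the force
$$f[U]=-\Delta Y+(U_g\cdot\nabla)Y+(Y\cdot\nabla)U.$$

Throughout, $\mathcal B=B^s_{pq}(\Omega)^3$ with $6/5\le p\le\infty$, $1\le q\le\infty$ and $s>3/p$. Its closed ball of radius $\delta$ about zero is $\mathcal B_\delta$. The definition by moduli of smoothness gives, for $0<d\le1$,
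$$\|\partial^\alpha h\|_{L^\infty}\le c\,d^{\,s-|\alpha|}\ \text{ for }|\alpha|\le\lfloor s\rfloor+1\quad\Longrightarrow\quad\|h\|_{\mathcal B}\lesssim c. \tag{2.2}$$

We use one known sampling theorem [13]: on a bounded Lipschitz domain in $\mathbb R^3$, there is a linear approximation $\tilde h$ of $h$, built from $m$ point values, with $\|h-\tilde h\|_{L^p}\lesssim m^{-s/3}\|h\|_{B^s_{pq}}$. Applying it to one period of $\Omega$ and using $L^{6/5}\subset V'$, we get
$$\|h-\tilde h\|_{V'}\lesssim m^{-s/3}\|h\|_{\mathcal B}. \tag{2.3}$$

### 2.2. Optimal recovery

Let $\mathcal S(f)$ be the set of all $H^1$ velocities solving (1.1). The domain and $g$ are known exactly. For a class $\mathcal F$ of forces, define
$$R_m(\mathcal F)=\inf_A\ \sup_{f\in\mathcal F}\ \operatorname{dist}_{H^1}\big(A(f),\mathcal S(f)\big).$$
Here $A$ ranges over all deterministic algorithms that use at most $m$ adaptively chosen point values of $f$. An algorithm only has to approximate *some* solution, so nonuniqueness alone gives no lower bound.

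We define $R_m^{\rm ran}$ in the same way, with randomized algorithms and the expected distance. For $R_m^{\rm lin}$, the algorithm is deterministic but may use $m$ adaptively chosen real linear functionals of $f$. This covers Galerkin methods with exact integration.

## 3. The critical Couette flow

Let $\varphi$ be a smooth field of mode $1$ in the complexification of $V$, with $\|\varphi\|=1$. Put $\ell(w)=\int_\Omega w\cdot\bar\varphi$. Given $\zeta\in\mathbb C$ and $U\in L^4$, we seek $(w,F)\in V\times\mathbb C$ such that
$$L_Uw+\tfrac12b(w,w;\cdot)=F\varphi+\bar F\bar\varphi,\qquad \ell(w)=\zeta. \tag{3.1}$$

**Theorem 3.1.** *There are $R$, $k$, $g_*$ and $\varphi$ such that $U_*=U_{g_*}$ has the following properties.*

(a) *The linearization of (3.1) at $(w,F)=0$, $U=U_*$ is an isomorphism $V\times\mathbb C\to V'\times\mathbb C$. Hence (3.1) has a unique small solution $w(\zeta;U)$, $F(\zeta;U)$, which is real-analytic near $(0,U_*)\in\mathbb C\times L^4$.*

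(b) *For profiles $U$, the function $F$ is $\zeta$ times a power series in $|\zeta|^2$,*
$$F(\zeta;U)=a(U)\zeta+\gamma(U)|\zeta|^2\zeta+\cdots.$$
*We have $a(U_*)=0$ and $\gamma(U_*)>0$, and the derivative $a'(U_*)$ maps the space of profiles onto $\mathbb C$.*

(c) *If $g_n\to g_*$, $f_n\to0$ in $V'$, and $u_n$ solves (1.1) with data $(f_n,g_n)$, then $u_n\to U_*$ in $H^1$.*

*Proof.* See Appendix A. ∎

We fix these parameters from now on, and call a profile *critical* if $a(U)=0$. By (b), there is a closed disc $\mathbb D$ about $0$ in which $F(\cdot\,;U)$ vanishes only at $0$, for every critical $U$ near $U_*$.

Part (c) makes the reduction global. Suppose that $g$ is near $g_*$ and that a smooth $U\in U_g+V$ is near $U_*$ in $H^1$. Then
$$\mathcal S(f[U])=\{U+w(\zeta;U):\ \zeta\in\mathbb D,\ F(\zeta;U)=0\}. \tag{3.2}$$

## 4. Control of the reduced equation

At a critical profile, the real and imaginary parts of $F$ share the factor $|\zeta|^2$. We want to break the symmetry while keeping a common factor up to high order. The next theorem gives control of the Taylor coefficients needed for this.

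**Theorem 4.1.** *For $g$ near $g_*$ there are smooth critical profiles $U^g\in U_g+V$, with $U^{g_*}=U_*$ and $U^g\to U_*$ in $C^\infty$ as $g\to g_*$, that have the following property. For every $M\ge2$, $U^g$ is a $C^\infty$ limit of smooth critical profiles $U\in U_g+V$ for which the map*
$$X\longmapsto\big(\text{coefficients of }\ \zeta,\ \zeta^2,\ \zeta\bar\zeta,\ \bar\zeta,\ \bar\zeta^2,\dots,\bar\zeta^M\ \text{ in }\ \partial_UF(\zeta;U)X\big) \tag{4.1}$$
*takes the smooth fields $X\in V$ onto $\mathbb C^{M+3}$.*

*Proof.* See Appendix B. ∎

## 5. Unique solutions with degeneracy of arbitrary order

**Theorem 5.1.** *Let $n\in\mathbb N$ and $\delta>0$. There is a neighborhood $\mathcal G$ of $g_*$ such that, for every $g\in\mathcal G$ and every odd $N\ge3$, some smooth force $f_N$ with $\|f_N\|_{C^n}<\delta$ has exactly one solution $u_N$.*

*Moreover, there are a smooth field $\psi$ and real-analytic maps $W(x,h)\in V$, $G(x,h)\in\mathbb R$, defined near $0\in\mathbb R\times V'$ and vanishing at $0$, such that*
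$$\mathcal N(u_N+W)=f_N+h+G\psi,\qquad \operatorname{Im}\ell(W)=x. \tag{5.1}$$
*The linearization of (5.1) in $(W,G)$ is invertible. For small $h$, the set $\mathcal S(f_N+h)$ consists of the fields $u_N+W(x,h)$ with $G(x,h)=0$. Finally,*
$$G(x,0)=c_Nx^N+O(x^{N+1}),\qquad c_N>0. \tag{5.2}$$

The model for the construction is the map $(|\zeta|^2-2\rho\operatorname{Re}\zeta)(\zeta-2\rho)$, whose zero set is a circle through the origin. Adding $\rho^2|\zeta|^{N-1}$ removes every point of that circle except the origin.

*Proof.* Choose $\mathcal G$ so small that $\|f[U^g]\|_{C^n}<\delta/2$ and the conclusions of Section 3 hold near $U^g$. This choice does not depend on $N$. Apply Theorem 4.1 with $M=N+1$ to obtain $U$ close to $U^g$, and write $\gamma=\gamma(U)$. Then
$$\gamma^{-1}F(\zeta;U)=|\zeta|^2H_0(\zeta)+O(|\zeta|^{N+2}),$$
where $H_0$ is $\zeta$ times a polynomial in $|\zeta|^2$ with constant term $1$.

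*Step 1: factorization.* For small $\rho>0$ and $\tau\in[1,3]$, put
$$P=|\zeta|^2-2\rho\operatorname{Re}\zeta+P_1,\qquad H=H_0-\tau\rho+H_1.$$
Here $P_1$ is a real polynomial in $(\zeta,\bar\zeta)$ with terms of degrees $2,\dots,M$, and $H_1$ is a complex one with terms of degrees $1,\dots,M$. We seek a smooth $X\in V$ and $P_1,H_1$ such that
$$\gamma^{-1}F(\zeta;U+X)=PH+\rho^2|\zeta|^{N-1}+O(|\zeta|^{N+2}). \tag{5.3}$$

This is a finite system for the Taylor coefficients of degrees $1,\dots,M$. At $\rho=0$ it is solved by $(X,P_1,H_1)=0$. Its linearization there is the Taylor polynomial of
$$\gamma^{-1}\partial_UF\,X-P_1H_0-|\zeta|^2H_1.$$
The last term produces all monomials of degree at least $3$ that are divisible by $\zeta\bar\zeta$. Modulo these, $P_1=2\operatorname{Re}(c\zeta^{j-1})$ produces $c\zeta^j$ for $j\ge3$. The remaining monomials are those in (4.1). So the linearization is onto.

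Restrict the unknowns to a finite-dimensional subspace on which it is bijective. The implicit function theorem gives a solution of size $O(\rho)$, continuous in $\tau$. The remainder in (5.3) is uniform in $\rho$ and $\tau$.

*Step 2: choice of $\tau$.* Set $\zeta=\rho\xi$. On bounded sets,
$$P_\rho(\xi):=\rho^{-2}P=|\xi|^2-2\operatorname{Re}\xi+O(\rho|\xi|^2),\qquad H_\rho(\xi):=\rho^{-1}H=\xi-\tau+O(\rho|\xi|),$$
and the error terms are $O(\rho)$ in $C^1$. Thus $H_\rho$ has a simple zero $\xi_*=\tau+O(\rho)$, which depends continuously on $\tau$. The value $P_\rho(\xi_*)=\tau^2-2\tau+O(\rho)$ changes sign on $[1,3]$. We choose $\tau=2+O(\rho)$ so that $P_\rho(\xi_*)=0$.

*Step 3: uniqueness.* Suppose that $F(\cdot\,;U+X)$ has a zero $\zeta\ne0$ in $\mathbb D$ along a sequence $\rho\to0$. These zeros tend to $0$, since $U$ is critical. If $|\zeta|\ge20\rho$, then $|PH|\ge|\zeta|^3/4$, while the other terms in (5.3) are $o(|\zeta|^3)$. Hence $\xi=\zeta/\rho$ is bounded, and
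$$P_\rho H_\rho+\rho^{N-2}|\xi|^{N-1}\mu=0,\qquad \mu=1+O(\rho|\xi|^3). \tag{5.4}$$
Since $P_\rho$ is real, this gives
$$H_\rho(\xi)=t\mu\quad\text{with $t$ real and bounded, and}\quad tP_\rho(\xi)<0. \tag{5.5}$$
Taking imaginary parts yields $\operatorname{Im}\xi=O(\rho|\xi|)$. Every limit point of $\xi$ is therefore a real zero of $\xi(\xi-2)^2$.

If $\xi\to0$, then eventually $|P_\rho|\ge|\xi|$ and $|H_\rho|\ge1$, which contradicts (5.4). If $\xi\to2$, expansion about the common zero $\xi_*$ gives $\xi-\xi_*=t(1+o(1))$ and then $P_\rho(\xi)=2t(1+o(1))$. This contradicts (5.5).

Fix $\rho$ small, and set $u_N=U+X$ and $f_N=f[u_N]$. Then $\|f_N\|_{C^n}<\delta$, and $\mathcal S(f_N)=\{u_N\}$ by (3.2).

*Step 4: the scalar equation.* Subtract $h\in V'$ from the left side of the first equation in (3.1), with $U=u_N$. The small solution is analytic in $(\zeta,h)$. By (5.3), the linear part of $\operatorname{Re}(F/\gamma)$ in $\zeta$ is $2\tau\rho^2\operatorname{Re}\zeta$. So we can solve $\operatorname{Re}(F/\gamma)=0$ for $\operatorname{Re}\zeta$ in terms of $x=\operatorname{Im}\zeta$ and $h$. This gives (5.1), with invertible linearization, for
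$$G=\operatorname{Im}(F/\gamma),\qquad \psi=2\operatorname{Re}(i\gamma\varphi).$$

For $h=0$ we have $\operatorname{Re}\zeta=O(x^2)$, and the real part of (5.3) gives $P=(\rho/\tau)x^{N-1}+O(x^N)$. Also $\operatorname{Im}H=(1+O(\rho))x+O(x^2)$. The imaginary part of (5.3) is now (5.2).

By Theorem 3.1(c), all solutions for $f_N+h$ lie in the range of the reduction (3.1) when $h$ is small. They tend to $u_N$ as $h\to0$, by Step 3 and the compactness of $\mathbb D$. Hence they are all described by (5.1). ∎

## 6. Optimal recovery of the velocity

In this section constants may depend on $N$ and $f_N$, but not on $m$.

### 6.1. Response to a perturbation of the force

Define $\Psi(x)\in V$ by $\partial_hG(x,0)h=-\langle h,\Psi(x)\rangle$. Taking $h=\psi$ shows that $\langle\psi,\Psi(x)\rangle=1$, so $\Psi(0)\ne0$.

The field $\Psi(x)$ solves the transpose of the linearization of (5.1). On a smooth domain, the no-slip Stokes problem maps $H^j$ forces to $H^{j+2}$ velocities [15, Chapter I]. The linearization and its transpose are therefore invertible in these spaces as well. By the implicit function theorem, $W(x,0)$ and $\Psi(x)$ are analytic near $x=0$ with values in any fixed $H^j$, and in particular in $C^1(\overline\Omega)$. We extend all maps to small complex $x$.

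Put $Z=W(x,h)-W(x,0)$ and $D=G(x,h)-G(x,0)$. Subtracting two copies of (5.1) gives
$$L_{u_N+W(x,0)}Z=h-\tfrac12b(Z,Z;\cdot)+D\psi,\qquad \operatorname{Im}\ell(Z)=0, \tag{6.1}$$
where $\operatorname{Im}\ell$ is extended complex-linearly. Consequently,
$$D=-\langle h,\Psi(x)\rangle-\int_\Omega Z\cdot e(\Psi(x))Z,\qquad \|Z\|_V\lesssim\|h\|_{V'}. \tag{6.2}$$

**Lemma 6.1.** *Let $h_n\to0$ in $V'$, and let $\sigma_n\to0$ be real and nonzero. Suppose that*
$$G(x,h_n)=G(x,0)-\sigma_n+o(|\sigma_n|)$$
*uniformly for complex $|x|\le C|\sigma_n|^{1/N}$, for every $C$. Then, for large $n$, the force $f_N+h_n$ has exactly one solution $u$. This solution is nonsingular, and*
$$\operatorname{Im}\ell(u-u_N)=(\sigma_n/c_N)^{1/N}(1+o(1)).$$

*Proof.* We may assume that the $\sigma_n$ have one sign. By Rouché's theorem, $G(\cdot,h_n)$ has exactly $N$ zeros in a fixed small complex disc. The functions $|\sigma_n|^{-1}G(|\sigma_n|^{1/N}\xi,h_n)$ converge locally uniformly to $c_N\xi^N-\operatorname{sign}\sigma_n$. By Hurwitz's theorem, the $N$ zeros are simple and, after rescaling, approach the roots of this polynomial. Exactly one root is real. By conjugation symmetry, exactly one zero is real. It is simple, so the corresponding solution is nonsingular. ∎

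### 6.2. Optimal recovery rates

**Theorem 6.2.** *Let $f_N$ be as in Theorem 5.1, and let $\mathcal F_N=f_N+\mathcal B_{\delta_N}$ with $\delta_N>0$ sufficiently small. Then*
$$R_m(\mathcal F_N)\asymp m^{-\frac{s}{3N}},\qquad R_m^{\rm ran}(\mathcal F_N)\gtrsim m^{-\frac{s+3}{3N}},\qquad R_m^{\rm lin}(\mathcal F_N)\gtrsim m^{-\frac{2s+7}{3N}}.$$
*The lower bounds also hold on the subclass of smooth forces whose solution is unique and nonsingular.*

*Proof.* It suffices to treat large $m$.

*Upper bound.* Choose $x_0>0$ such that, for all small $h\in V'$, we have $\partial_x^NG(\cdot,h)\ge c>0$ on $[-x_0,x_0]$ and $\pm G(\pm x_0,h)\ge c$. For $h=f-f_N$, form $\tilde h$ as in (2.3). Then
$$|G(x,h)-G(x,\tilde h)|\le\eta:=Cm^{-s/3}.$$

Let $x_2$ be the first point of $[-x_0,x_0]$ where $G(\cdot,\tilde h)=\eta$, and let $x_1$ be the last earlier point where $G(\cdot,\tilde h)=-\eta$. On $[x_1,x_2]$ we have $|G(\cdot,\tilde h)|\le\eta$. An $N$th finite difference therefore gives $(x_2-x_1)^N\lesssim\eta$. The function $G(\cdot,h)$ has a zero in this interval. So the output $u_N+W(x_1,\tilde h)$ is within $C\eta^{1/N}$ of $\mathcal S(f)$.

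*Deterministic point values.* Choose a cube in $\Omega$ and a constant vector $\mathbf n$ with $\Psi(0)\cdot\mathbf n\ge c>0$ on the cube. Divide the cube into at least $2m$ subcubes of side $d\asymp m^{-1/3}$. Inside each subcube, place a rescaled nonnegative smooth bump $h_i$ of height $c\,d^s$ and direction $\mathbf n$. By (2.2), every sum of distinct bumps lies in $\mathcal B_{\delta_N}$ if $c$ is small.

Run the algorithm on $f_N$, and let $h$ be the sum of the bumps whose supports contain no query point. Then
$$\sigma:=\langle h,\Psi(0)\rangle\asymp\|h\|_{L^1}\asymp d^s.$$
By (6.2), the perturbations $\pm h$ give
$$D=\mp\sigma+O(|x|\sigma)+O(\|h\|^2), \tag{6.3}$$
and $\|h\|^2\lesssim d^{2s}=o(\sigma)$. By Lemma 6.1, the forces $f_N\pm h$ have unique nonsingular solutions, at distance at least $c\,d^{s/N}$ from each other. The algorithm returns the same output for both.

*Randomized point values.* For a single bump $h=h_i$ we have $\sigma\asymp d^{s+3}$ and $\|h\|^2\asymp d^{2s+3}=o(\sigma)$. Thus (6.3) and Lemma 6.1 separate the solutions for $f_N\pm h_i$ by $c\,d^{(s+3)/N}$, uniformly in $i$. Each realization of the algorithm, run on $f_N$, misses at least half of the supports. For those $i$ it cannot distinguish the two signs. Averaging over $i$, the sign and the realization proves the bound. This is Bakhvalov's averaging argument; see [12].

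*Linear measurements.* The matrix $e(\Psi(0))$ is trace-free, and it is not identically zero by Korn's inequality. At some interior point its value $E$ thus has eigenvalues of both signs.

There are smooth divergence-free fields $\chi_\pm$, supported in a unit cube, with $\pm\int\chi_\pm\cdot E\chi_\pm>0$. To construct them, align the first axis with an eigenvector of the required sign. Then take $(\partial_2\phi,-\partial_1\phi,0)$, with $\phi$ a bump that is very thin in the second direction.

Divide a sufficiently small cube about the chosen point into more than $m+N+1$ subcubes of side $d\asymp m^{-1/3}$. Fix a sign and put a rescaled copy of $\chi_\pm$ in each subcube. For $v$ in the span of these copies, set
$$h=-\Delta v+(u_N\cdot\nabla)v+(v\cdot\nabla)u_N.$$
We can choose $v$, with $\|v\|=c\,d^{s+7/2}$, satisfying the following $m+N+1$ linear conditions:

- $h$ is annihilated by the $m$ functionals that the algorithm selects for $f_N$;
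- $\operatorname{Im}\ell(v)=0$;
- $\langle h,\Psi(x)\rangle$ vanishes to order $N$ at $x=0$.

The coefficients of $v$ are $O(c\,d^{s+2})$, so $h\in\mathcal B_{\delta_N}$ by (2.2). Also $\|h\|_{V'}\lesssim\|v\|/d$. Since $h=L_{u_N}v$, equation (6.1) gives
$$\|Z-v\|_V\lesssim|x|\,\|v\|+\|v\|^2/d^2=o(\|v\|)\qquad\text{as }x,d\to0.$$
Hence (6.2) becomes
$$D=-\sigma+o(|\sigma|)+O(|x|^N\|h\|_{V'}),\qquad \sigma=\int_\Omega v\cdot e(\Psi(0))v,\qquad \pm\sigma\asymp d^{2s+7}.$$
By Lemma 6.1, the two signs give unique nonsingular solutions at distance at least $c\,d^{(2s+7)/N}$. The algorithm receives the same information in both cases. ∎

We can now state the main result.

**Theorem 6.3.** *Let $R$, $k$ and $g_*$ be as in Theorem 3.1, and let $\mathcal B$ be as in Section 2.1. For every $\delta>0$ there is a neighborhood of $g_*$ such that, for all speeds $g$ in it,*
$$\lim_{m\to\infty}m^aR_m(\mathcal B_\delta)=\infty\qquad\text{for every }a>0.$$
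*The same holds for $R_m^{\rm ran}$ and $R_m^{\rm lin}$. All three statements remain true on the subclass of smooth forces whose solution is unique and nonsingular. In particular, for $g=g_*$ they hold for every $\delta>0$.*

*Proof.* Apply Theorem 5.1 with $n>s$. For $g$ in a neighborhood of $g_*$ that does not depend on $N$, we obtain forces with $\|f_N\|_{\mathcal B}<\delta/2$. Thus $\mathcal B_\delta$ contains a class $\mathcal F_N$ for every odd $N\ge3$. Given $a$, apply Theorem 6.2 with $N>(2s+7)/(3a)$. ∎

The perturbations used against point sampling vanish near the query points. Samples of derivatives of $f$, such as $\nabla\times f$, therefore do not help.

### 6.3. Failure of residual control

Call $\mathcal L_f(v,q)$ a *residual loss* if, for some $n$,
$$0\le\mathcal L_f(v,q)\le C\,\|-\Delta v+(v\cdot\nabla)v+\nabla q-f\|_{C^n}^2$$
whenever $(v,q)$ is smooth and $v$ is divergence-free with the exact boundary values. The Navier–Stokes versions of the standard, consistent and pressure-robust losses in [11] are of this type. For the discrete losses, $C$ is independent of the collocation points.

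**Corollary 6.4.** *Let $g=g_*$ and $\vartheta>0$. Every $C^\infty$ neighborhood of zero contains a force $f$ with a unique solution $u$ and the following property. There are smooth pairs $(v_x,q_x)$, with $v_x\in U_*+V$ and $v_x\to u$ in $C^\infty$ as $x\to0$, such that for every residual loss*
$$\frac{\mathcal L_f(v_x,q_x)^{\vartheta}}{\|u-v_x\|_{H^1}^2}\longrightarrow0.$$

*Proof.* Take $f=f_N$ with $N>1/\vartheta$, and let $v_x=u_N+W(x,0)$. By (5.1) and de Rham's theorem, there is a pressure $q_x$ for which the residual equals $G(x,0)\psi$. The loss is then $O(|x|^{2N})$, whereas $\|u-v_x\|_{H^1}\gtrsim|x|$. ∎

The fields $v_x$ are bounded in every $C^n$ as $x\to0$. Regularity bounds on the approximation, such as those in [11, Theorems 3.5 and 5.5], therefore cannot restore the estimate.

## 7. Conclusion

The recovery theory of the Oseen problem has no unconditional extension to the stationary Navier–Stokes equations. In one fixed configuration, every algebraic rate is lost on every ball of forces about zero, and no residual loss gives a Hölder exponent valid for all forces in the ball. Smoothness, uniqueness and nonsingularity do not prevent the loss of rates. A general nonlinear theory needs a further assumption, such as a uniform bound on the inverse of the linearization.

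Our results are worst-case statements for an axially periodic, narrow-gap geometry with moving walls. We have not treated the cube or planar domains. We also do not decide whether $R_m(\mathcal B_\delta)$ tends to zero at all.

## Appendix A. Proof of Theorem 3.1

Put $\varepsilon=1/R$, $y=r-R$ and $\varrho=1+\varepsilon y$. In this appendix constants are independent of $R$. We use the Couette flows $r\omega(r)e_\theta$ with
$$\omega=S(\varrho^{-2}-\tfrac12),\qquad S>0.$$
Their linearization is
$$Lw=-\Delta w+\omega\,\partial_\theta w-2\omega\,w_\theta e_r-S\,w_re_\theta,\qquad 2\omega=S+O(\varepsilon).$$
If $w\in V$, then $\tilde w=(\varrho w_r,w_\theta,\varrho w_z)$ is divergence-free in the flat coordinates $(y,R\theta,z)$.

**Step 1: a flat inequality.** Consider a flat divergence-free field on $|y|<\frac12$ that vanishes on the walls. Let $\alpha$ and $\kappa$ be its wave numbers in the second and third variables, and assume $K=(\alpha^2+\kappa^2)^{1/2}>0$. Put $v=w_r$ and $\eta=(\kappa w_\theta-\alpha w_z)/K$. Then $v\in H^2_0$, $\eta\in H^1_0$, and
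$$w_\theta=\frac\kappa K\,\eta+\frac\alpha K\,\frac{iv'}K.$$
The Dirichlet integral is $\mathcal D=A(v)^2+B(\eta)^2$, where
$$A(v)^2=K^{-2}\|v''\|^2+2\|v'\|^2+K^2\|v\|^2,\qquad B(\eta)^2=\|\eta'\|^2+K^2\|\eta\|^2.$$

Let $\mu(K)=\sup|\int\bar v\eta|/(AB)$. This function is continuous, and Poincaré's inequality gives $\mu(K)^2\le K^2/(\pi^2+K^2)^3$. Let $\mu_*$ be its maximum, and let $k$ be its largest maximizer. The choice $K^2=10$, $\eta=\frac14-y^2$, $v=\eta^2$ gives
$$\mu_*^{-2}\le 47264/27<18\pi^4.$$

If $v\perp\cos\pi y$, then $A(v)\ge(4\pi^2+K^2)\|v\|/K$. In $\int\bar v\eta$ we may also replace $\eta$ by its part orthogonal to $\cos\pi y$. Since $K^2/(4\pi^2+K^2)^3\le1/(108\pi^4)$, it follows that
$$\Big|\int\bar v\eta\Big|\le\frac{\mu_*}{\sqrt6}\,A(v)B(\eta)\qquad\text{if }v\perp\cos\pi y. \tag{$*$}$$

Split $v$ and $\eta$ into even and odd parts, with norms $A_e,A_o,B_e,B_o$. The function $v_e'$ is odd and vanishes on the walls, so $A_e^2\ge(4\pi^2K^{-2}+2)\|v_e'\|^2$. With $K^2=4\pi^2t$,
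$$\frac{(4\pi^2+K^2)^2(4\pi^2+2K^2)}{4K^2}=4\pi^4\big(t^{-1}+4+5t+2t^2\big)\ge32\pi^4.$$
Therefore
$$\frac2K\Big|\int\bar v\,v'\Big|\le\frac4K\|v_o\|\,\|v_e'\|\le\frac{2A_eA_o}{\sqrt{32}\,\pi^2}\le\tfrac32\mu_*A_eA_o.$$

Put $\beta=|\alpha|/K$. These bounds and Young's inequality give
$$\begin{aligned}\frac2{\mu_*}\operatorname{Re}\int\bar w_rw_\theta&\le2\sqrt{1-\beta^2}\,A_eB_e+\tfrac2{\sqrt6}A_oB_o+\tfrac32\beta A_eA_o\\&\le2\sqrt{1-\beta^2}\,A_eB_e+\tfrac{27}{32}\beta^2A_e^2+\tfrac{11}{12}A_o^2+\tfrac23B_o^2.\end{aligned}$$
The number $\lambda=1-\beta^2/16$ satisfies $\lambda\ge\frac{11}{12}$ and $\lambda(\lambda-\frac{27}{32}\beta^2)\ge1-\beta^2$. So the last line is at most $\lambda\mathcal D$. With $S_0=1/\mu_*$, we obtain
$$\mathcal D-2S_0\operatorname{Re}\int\bar w_rw_\theta\ \ge\ \frac{\alpha^2}{16K^2}\,\mathcal D\ \ge\ \frac{\alpha^2}{16}\|w\|^2. \tag{A.1}$$
If $K=0$, then $w_r=0$ and the left side equals $\mathcal D$.

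**Step 2: axisymmetric fields.** Write the axisymmetric problem in terms of $\tilde w(y,z)$, and divide all integrals by $2\pi R$. It is then posed on a fixed space and depends analytically on $(\varepsilon,S)$, including at $\varepsilon=0$. At $\varepsilon=0$ the linear operator is symmetric, with quadratic form
$$Q_S(w)=\|\nabla w\|^2-2S\int w_rw_\theta.$$

By (A.1), $Q_{S_0}\ge0$. Since $k$ is the largest maximizer of $\mu$, only the modes $\pm1$ contribute to the null space. The supremum $\mu(k)$ is attained by compactness, and $(*)$ shows that the null space in mode $1$ is one-dimensional. Let $\varphi$ be a normalized generator whose radial and azimuthal amplitudes are real. For $\varepsilon>0$ we transport $\varphi$ by $\tilde w\mapsto w$ and normalize again.

By the Fredholm alternative, the axisymmetric system (3.1) has an invertible linearization at $(0,S_0)$, and hence for nearby $(\varepsilon,S)$. Translation and reflection in $z$ give
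$$F=\zeta\,\Gamma(|\zeta|^2;\varepsilon,S)\qquad\text{with $\Gamma$ real}.$$
At $\varepsilon=0$, testing (3.1) with $w$ yields $Q_S(w)=2|\zeta|^2\Gamma$.

For $S=S_0$, expand $w=w^{(1)}+w^{(2)}+\cdots$ in homogeneous terms, where $w^{(1)}=2\operatorname{Re}(\zeta\varphi)$. Then $\Gamma(0)=0$. Since $\int w^{(1)}_rw^{(1)}_\theta>0$, we also have $\partial_S\Gamma(0)<0$.

The $z$-average of $w^{(1)}_rw^{(1)}_\theta$ vanishes on the walls and has positive integral, so its $y$-derivative is not identically zero. This derivative forces the mean azimuthal equation for $w^{(2)}$, and thus $w^{(2)}\neq0$. As $\ell(w^{(2)})=0$, we get $Q_{S_0}(w^{(2)})>0$. Since $Q_{S_0}(w)=Q_{S_0}(w^{(2)})+O(|\zeta|^5)$, the derivative of $\Gamma$ in $|\zeta|^2$ is positive at $0$.

For small $\varepsilon$, the implicit function theorem gives $S=S_0+O(\varepsilon)$ with $\Gamma(0;\varepsilon,S)=0$. This defines $g_*$ and $U_*$. The cubic coefficient remains positive. Hence $w=0$ is the only axisymmetric solution in a neighborhood of zero whose size, in the cross-sectional $H^1$ norm, is independent of $\varepsilon$.

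Adding $te_z$ to the base flow adds $t\partial_z$ to $L$. At $(\varepsilon,S)=(0,S_0)$ this gives $a=ikt$. So the derivative of $a$ in $(S,t)$ is onto $\mathbb C$, and this persists for small $\varepsilon$. Restoring the normalization of $\varphi$ on $\Omega$ only rescales $\zeta$ and $F$ by positive constants.

**Step 3: nonaxisymmetric fields.** Let the components of $w$ be proportional to $e^{in\theta}$, with $n\ne0$. Then
$$\operatorname{Re}\langle Lw,\bar w\rangle\ge\|\nabla w\|^2-C\|w\|^2,\qquad |\operatorname{Im}\langle Lw,\bar w\rangle|\ge(c|n|-C\varepsilon)\|w\|^2.$$
Thus $|\langle Lw,\bar w\rangle|\ge c\|\nabla w\|^2$ for small $\varepsilon$. By the Lax–Milgram lemma, $L$ is invertible on fields with zero $\theta$-average, uniformly in $R$.

Together with Step 2, this proves (a). For any profile $U$, uniqueness in (3.1) implies that $w(\zeta;U)$ is axisymmetric and that $F(e^{it}\zeta;U)=e^{it}F(\zeta;U)$. This completes (b).

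**Step 4: a global bound.** The azimuthal component of $U_*-\frac S2re_\theta$ converges uniformly to $-2S_0y$ as $R\to\infty$. For profiles $Y$, the trace inequality on cylinders gives
$$|b(Y,w;w)|\lesssim\|Y\|_{L^2(dy)}\|\nabla w\|^2.$$
Choose $X=X_\theta(y)e_\theta$, with $X_\theta\in C_c^\infty(-\frac12,\frac12)$ close to $-2S_0y$ in $L^2$ and independent of $R$. Rigid rotations do not contribute to $b(\cdot,w;w)$. So for large $R$, and then for $g$ near $g_*$,
$$|b(U_g-X,w;w)|\le\tfrac12\|\nabla w\|^2.$$

Let $U_g+w$ solve (1.1), and test its equation with $w+X$. We have $b(U_g,w;X)=0$, because $w$ has zero flux through each cylinder. By (2.1),
$$\tfrac12\|\nabla w\|^2\le|(\nabla w,\nabla X)|+|\langle f,w+X\rangle|. \tag{A.2}$$
This is a form of Hopf's classical estimate; see [15, Chapter II].

**Step 5: uniqueness without forcing.** Let $f=0$ and $g=g_*$. Then $w$ is smooth and $\langle Lw,w\rangle=0$. This quadratic form differs from the flat form $Q_{S_0}(\tilde w)$ by $O(\varepsilon)\|\nabla w\|^2$. Let $w^\circ$ be the average of $w$ over $\theta$ and $z$. Summing (A.1) over the Fourier modes gives
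$$\|\nabla w^\circ\|^2+\|\varepsilon\partial_\theta w\|^2\lesssim\varepsilon\|\nabla w\|^2.$$
Since $(\nabla w,\nabla X)=(\nabla w^\circ,\nabla X)$ and $\|\nabla X\|\lesssim\varepsilon^{-1/2}$, estimate (A.2) yields $\|\nabla w\|\lesssim1$. The anisotropic Gagliardo–Nirenberg inequality now gives
$$\|w\|_{L^6}^3\lesssim\|\partial_yw\|\,\big(\|\partial_zw\|+\|w\|\big)\big(\|\varepsilon\partial_\theta w\|+\varepsilon\|w\|\big)\lesssim\varepsilon^{1/2}.$$

The field $w'=\partial_\theta w\in V$ has zero $\theta$-average and solves $Lw'=-b(w,w';\cdot)$. By Step 3,
$$\|\nabla w'\|\lesssim\|w\|_{L^6}\|w'\|_{L^3}\lesssim\varepsilon^{1/6}\|\nabla w'\|.$$
So $w$ is axisymmetric for large $R$. Its cross-sectional $H^1$ norm is $O(R^{-1/2})$, and Step 2 gives $w=0$.

Fix such an $R$. In (c), the sequence $u_n$ is bounded by (A.2). Every weak limit solves the unforced problem and thus equals $U_*$. The convergence is strong in $L^4$, and then in $H^1$ by the equation. ∎

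## Appendix B. Proof of Theorem 4.1

**Step 1: critical profiles.** Let $\mathcal P_0$ be the space of polynomial profiles that vanish on the walls. It is dense among all profiles. By Theorem 3.1(b), $a'(U_*)$ maps some two-dimensional subspace of $\mathcal P_0$ onto $\mathbb C$. The implicit function theorem gives critical profiles
$$\mathcal U(Y)=U_*+Y+C(Y),$$
defined for $Y$ in an open $L^4$ ball $\mathcal O$ of profiles about zero. The correction $C$ is analytic, takes values in that subspace, and satisfies $C(0)=0$. Set $U^g=\mathcal U(U_g-U_*)$.

**Step 2: an adjoint formula.** Let $U=\mathcal U(Y)$, $w=w(\zeta;U)$ and $u=U+w$. For $h\in V'$, solve
$$L_u\dot w+h=\dot F\varphi+\overline{\dot F}\bar\varphi,\qquad\ell(\dot w)=0,$$
and define a complex field $\Phi=\Phi(\zeta;U)$ by $\overline{\dot F}=\langle h,\Phi\rangle$. Differentiating (3.1) gives
$$\overline{\partial_UF\,X}=b(X,w;\Phi). \tag{B.1}$$
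Taking $h=-L_uv$ with $\ell(v)=0$ shows that
$$-\Delta\Phi-2e(\Phi)u\in\operatorname{span}\{\varphi,\bar\varphi\}\quad\text{in }V'. \tag{B.2}$$

Expand $w=\sum w_{ab}\zeta^a\bar\zeta^b$ and $\Phi=\sum\Phi_{ab}\zeta^a\bar\zeta^b$. By symmetry, $w_{ab}$ has mode $a-b$ and $\Phi_{ab}$ has mode $1+a-b$. We need only $w_{j0}$, $w_{01}=\bar w_{10}$, $w_{11}$, $\Phi_{j0}$ and $\Phi_{01}$.

The multiples of $\varphi$ and $\bar\varphi$ in (3.1) and (B.2) do not enter the equations for these coefficients. For $w_{10}$ and $w_{01}$ this is criticality. For $\Phi_{00}$ it follows by pairing with $w_{01}\in\ker L_U$. The other coefficients do not have mode $\pm1$.

For an axisymmetric swirl field $X=X_\theta e_\theta$, we have $b(X,w;\Phi)=-\int X_\theta\,T(w,\Phi)$, where
$$T(w,\Phi)=w_r\big(\partial_r\Phi_\theta-\Phi_\theta/r\big)+w_z\partial_z\Phi_\theta+2w_\theta\Phi_r/r.$$
Write $\partial_UF\,X=\sum\dot F_{ab}\zeta^a\bar\zeta^b$ and $\gamma=\gamma(U)$. By (B.1), the functional $\overline{\dot F_{0n}}$ is represented on swirl fields by $-K_n$, where
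$$K_n=\sum_{j=1}^nT(w_{j0},\Phi_{n-j,0}),\qquad n\ge1.$$
In the same way, the functional $J=\overline{\dot F_{11}/\gamma}-2\dot F_{20}/\gamma$ is represented by $-K_0$, where
$$\begin{aligned}K_0={}&\bar\gamma^{-1}\big[T(w_{01},\Phi_{10})+T(w_{11},\Phi_{00})+T(w_{10},\Phi_{01})\big]\\&-2\gamma^{-1}\big[T(w_{20},\bar\Phi_{00})+T(w_{10},\bar\Phi_{01})\big].\end{aligned}$$

**Step 3: reduction to nonvanishing.** We claim that (4.1) is onto if $U$ is smooth and none of $K_0,\dots,K_M$ is the zero function.

The coefficient $\dot F_{10}$ depends only on mode $0$ of $X$. It takes every complex value by Step 1, if $\mathcal O$ is small. The coefficient $\dot F_{0n}$ depends only on the modes $\pm(n+1)$, and takes every value because $K_n\ne0$.

The pair $(\dot F_{20},\dot F_{11})$ depends only on the modes $\pm1$. For $X=2\operatorname{Re}(\tau w_{10})\in\ker L_U$ with $\tau\in\mathbb C$, substitution in (3.1) gives
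$$F(\zeta;U+X)=F(\zeta+\tau;U)+O(|\tau|^2).$$
This direction has $\dot F_{20}=\gamma\bar\tau$ and $\dot F_{11}=2\gamma\tau$, so $J=0$. Swirl fields give every value of $J$, because $K_0\ne0$. This proves the claim.

Each $K_n$ is an analytic map $\mathcal O\to L^1(\Omega)$. It now suffices to prove that **no $K_n$ vanishes identically on $\mathcal O$**. Indeed, the set where $K_0,\dots,K_M$ are all nonzero is then open and dense. It contains a point of $U_g-U_*+\mathcal P_0$. By analyticity, it contains all but finitely many points of the segment from that point to $U_g-U_*$. This gives the required $C^\infty$ approximation of $U^g$.

**Step 4: the radial equations.** Consider a divergence-free field of mode $j\ne0$, and put $\kappa=jk$. Let $v$ and $\eta$ be its radial and azimuthal amplitudes. Its axial amplitude is $i(v'+v/r)/\kappa$. If the field solves $-\Delta(\cdot)+\mathbf N=0$ in $V'$, then in the sense of distributions
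$$\Lambda^2v=-\kappa^2\mathbf N_r-i\kappa\,\mathbf N_z',\qquad\Lambda\eta=\mathbf N_\theta,\qquad\Lambda=\partial_r^2+r^{-1}\partial_r-r^{-2}-\kappa^2. \tag{B.3}$$
For $w_{ab}$, the source $\mathbf N$ is the corresponding Taylor coefficient of $(u\cdot\nabla)u$. For $\Phi_{ab}$, it is that of $-2e(\Phi)u$.

In mode $0$ the radial component vanishes and the azimuthal equation is unchanged. The axial component $\chi$ solves $\chi''+\chi'/r=\mathbf N_z$. We need these equations only for $w_{11}$ and $(\Phi_{01})_\theta$, and there they do not contain $U$.

This system is triangular: each unknown solves a linear equation whose source is made of earlier unknowns. For an analytic profile, its initial value problem therefore has analytic solutions across the whole gap. After eliminating the axial components in nonzero modes, we note two further facts.

1. For smooth $U$, each term on the right of the fourth-order equation contains at most three $r$-derivatives of unknowns in total. At most one of them falls on an azimuthal component. Each term on the right of the second-order equation contains at most one derivative.
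2. Replacing $U$ by $U+te_z$ adds $\pm i\kappa t\Lambda v$ and $\pm i\kappa t\eta$ to the two right sides. The sign is $+$ for $w_{ab}$ and $-$ for $\Phi_{ab}$.

Let $\eta_n$ be the azimuthal amplitude of $\Phi_{n0}$. Its equation is
$$\Lambda\eta_n+i\kappa U_z\eta_n+\widehat K_n=0,\qquad\widehat K_n=K_n+2U_\theta(\Phi_{n0})_r/r\qquad(n\ge1), \tag{B.4}$$
where the factor $e^{i\kappa z}$ is suppressed. We shall prove the following implications, in which $\equiv0$ means vanishing for all $Y\in\mathcal O$:
$$K_n\equiv0\ \text{ or }\ \widehat K_n\equiv0\ \Longrightarrow\ \eta_{n-1}\equiv0\quad(n\ge1),\qquad\quad K_0\equiv0\ \Longrightarrow\ \eta_1\equiv0. \tag{B.5}$$

**Step 5: a thin axial jet.** Let $K$ be one of the expressions in (B.5), and suppose $K\equiv0$. Fix $Y\in\mathcal O\cap\mathcal P_0$, an interior radius $r_0$, and $t>0$. Put $U=\mathcal U(Y)$. The jet $t\mathbf 1_{(r_0,r_0+\delta)}e_z$ tends to zero in $L^4$ as $\delta\to0$. So for small $\delta$ we may form
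$$\mathcal U\big(Y+t\mathbf 1_{(r_0,r_0+\delta)}e_z\big)=U_\delta+t\mathbf 1_{(r_0,r_0+\delta)}e_z.$$
Here $U_\delta$ is analytic and tends to $U$ in $C^\infty$. The fields $w_{ab}$ and $\Phi_{ab}$ converge in $H^1$ to those for $U$. By (B.3), their Cauchy data at $r_0$ from the left converge as well.

The jumps at $r_0$ are read off from (B.3). All azimuthal components, and the axial component of $w_{11}$, are $C^1$. For $w_{ab}$ in a nonzero mode, the only singular part of $\mathbf N_z$ is the point mass $t\,v(r_0)\delta_{r_0}$, which comes from $U_z'v$. For $\Phi_{ab}$, the source $\mathbf N$ is bounded. In both cases the regular part of $\mathbf N_z$ jumps by $O(t)$. Hence
$$[v]=[v']=0,\qquad[v''']=O(t),\qquad[v'']=\begin{cases}-i\kappa t\,v(r_0)&\text{for }w_{ab},\\0&\text{for }\Phi_{ab}.\end{cases} \tag{B.6}$$
Each jump is $t$ times a polynomial in the Cauchy data from the left.

Continue the solution from $(r_0,r_0+\delta)$ to the outer wall, using the analytic profile $U_\delta+te_z$. The expression $K$ is analytic for this continuation and vanishes on the short interval. It therefore vanishes up to the wall.

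Now let $\delta\to0$. For every $t>0$ we obtain a solution of the radial system on $(r_0,R+\frac12)$, with profile $U+te_z$, for which $K=0$. Its initial data are those belonging to $U$, changed by the jumps (B.6). The constant $\gamma$ in $K_0$ is $\gamma(U)$, which does not depend on $t$.

**Step 6: the limit $t\to\infty$.** Set $x=\sqrt t\,(r-r_0)\in[0,1]$. By the two facts in Step 4, the rescaled equations in nonzero modes are $O(t^{-1/2})$ perturbations of
$$v_{xxxx}=\pm i\kappa\,v_{xx},\qquad\eta_{xx}=\pm i\kappa\,\eta.$$
The rescaled initial data converge by (B.6). So the radial amplitudes converge in $C^3$ and the azimuthal amplitudes in $C^1$.

Let $v$ be the radial amplitude of a coefficient of $w$ with mode $j\ne0$. Let $\eta$ be the azimuthal amplitude of a coefficient of $\Phi$ or $\bar\Phi$ with mode $l\ne0$. Their limits are
$$v(r_0)\,(2-\cosh\mu_jx)\quad\text{and}\quad\eta(r_0)\cosh\lambda_lx,\qquad\mu_j^2=ijk,\quad\lambda_l^2=-ilk.$$
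For this pair, $t^{-1/2}T$ converges to
$$v(r_0)\eta(r_0)\Big[\lambda_l(2-\cosh\mu_jx)\sinh\lambda_lx+\frac lj\,\mu_j\sinh\mu_jx\,\cosh\lambda_lx\Big]. \tag{B.7}$$
The exponents that occur are $\pm\lambda_l$ and $\pm\lambda_l\pm\mu_j$. The term $2\lambda_l\sinh\lambda_lx$ contributes $\lambda_lv(r_0)\eta(r_0)e^{\lambda_lx}$.

The remaining terms of $K$ are bounded and disappear after division by $\sqrt t$. This is clear for the last term of $\widehat K_n$. In mode $0$, the initial data do not depend on $t$, the azimuthal sources are $O(\sqrt t)$, and the axial source is $O(t)$. On an interval of length $t^{-1/2}$, it follows that $w_{11}$, $(\Phi_{01})_\theta$ and $\partial_r(\Phi_{01})_\theta$ are bounded. Since $w_{11}$ and $\Phi_{01}$ have no radial component, the terms of $K_0$ containing them are bounded.

Thus the corresponding linear combination of the functions (B.7) vanishes on $[0,1]$. In each case one exponent occurs only once.

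- In $K_n$ and $\widehat K_n$, the pairs satisfy $j,l\ge1$ and $j+l=n+1$. The $\lambda_l$ lie on the line $e^{-i\pi/4}\mathbb R$ and have distinct moduli, while $\pm\lambda_l\pm\mu_j$ lie off this line. So $e^{\lambda_nx}$ occurs once, and comes from the pair $(w_{10},\Phi_{n-1,0})$.
- In $K_0$, the pairs are $(j,l)=(-1,2)$ and $(2,-1)$. The exponents of the second lie on $e^{i\pi/4}\mathbb R$. Those of the first are $\sqrt k\,e^{-i\pi/4}$ times $\pm\sqrt2$ and $\pm\sqrt2\pm1$. So $e^{\lambda_2x}$ occurs once, and comes from the pair $(w_{01},\Phi_{10})$.

Let $v_1$ be the radial amplitude of $w_{10}$. Exponentials with distinct exponents are linearly independent. We conclude that $v_1\eta_{n-1}=0$ at $r_0$ in the first case, and $\bar v_1\eta_1=0$ at $r_0$ in the second.

**Step 7: conclusion.** At $U_*$, the fields $w_{10}$ and $\Phi_{00}$ are nonzero null vectors of $L_{U_*}$ and of its transpose. Each therefore satisfies the energy identity
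$$\|\nabla w\|^2=\operatorname{Re}\int_\Omega(2\omega+S)\,\bar w_rw_\theta,$$
in the notation of Appendix A. Hence $v_1\ne0$ and $\eta_0\ne0$. After shrinking $\mathcal O$, this holds throughout $\mathcal O$.

In Step 6 the radius $r_0$ was arbitrary, and $v_1$ is analytic and nonzero. So $\eta_{n-1}$, respectively $\eta_1$, vanishes for every $Y\in\mathcal O\cap\mathcal P_0$. By density it vanishes on all of $\mathcal O$. This proves (B.5).

Finally, if $\eta_n\equiv0$ for some $n\ge1$, then $\widehat K_n\equiv0$ by (B.4), and so $\eta_{n-1}\equiv0$ by (B.5). Since $\eta_0\ne0$, no $\eta_n$ vanishes identically. By (B.5) again, no $K_n$ does. Step 3 now completes the proof. ∎
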